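# Width and the Cost of Diagnosing Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the diagnosis theory of Liu, Qiu, Xing and Fan, every event of a *fuzzy discrete event system* (FDES) has a degree of observability and a possibility of failure, and every failure event gets its own diagnoser. We ask how much work and memory these diagnosers can share. We consider one failure type in a live system without cycles of erased events, given by a transition graph with $N$ states and size $M$. The two degrees of the failure events form a set $D$ of $k$ points in the plane, whose coordinatewise order has width $w$. We prove three results. (1) After sorting, all $k$ diagnosability tests can be decided together in time $O(wNM)$, in place of $O(kNM)$. (2) Within a class of *graded verifiers*, which contains both the classical verifiers and ours, the size $wNM$ is worst-case optimal up to a factor $M^{\varepsilon}$, for every $D$. No complexity hypothesis is needed. (3) For each fixed $D$, the smallest automaton reproducing the alarms of all the diagnosers has $c(D)^{N+o(N)}$ states in the worst case. The integer $c(D)$ is given explicitly and lies between $2^w$ and $(1+k/w)^w$.

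## I. Introduction

A discrete event system changes state when events occur, and usually only some of these events are observed. It is *diagnosable* if the observations reveal every failure within a bounded delay [3]. Lin and Ying [2] introduced FDESs for applications, such as medical treatment, in which states and events are vague. Liu, Qiu, Xing and Fan [1] extended diagnosability to FDESs by letting each event be observable to one degree and faulty to another.

In their definition, each failure event $\sigma$ sets two thresholds at once. Its observability determines which events are erased, and its failure possibility determines which events count as failures. The system must pass the resulting test for every $\sigma$, and a separate diagnoser is built each time. It is natural to ask whether $k$ such tests really cost $k$ times the work, and $k$ times the bits of memory, of one test. One cannot simply keep a hardest test, because diagnosability is not monotone in the failure threshold.

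A single crisp test takes polynomial time [4, 5]; see [6] for the assumptions involved. Applying the verifier of [5] to each of the $k$ tests takes time $O(kNM)$. Other fuzzy notions of diagnosability appear in [7, 8], and polynomial-time tests for FDESs in [9, 10]. Chistikov and Rino [11] recently showed that one product of two automata is optimal among combinatorial algorithms, under a clique hypothesis. As to memory, the exponential cost of a single projection is well understood [12]. We know of no earlier bounds on what the tests of [1] can share.

Generally speaking, we show that the cost depends on how the two degrees are paired. Events that rank in the same order for observability and for failure can be tested in one sweep. Events that rank in opposite orders cannot share a graded verifier to any polynomial advantage. For on-line diagnosis we find the exact exponential growth rate of the memory, for every assignment of degrees.

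Several of our tools are known. The pair graph comes from [4, 5], and incremental search is standard. Checking a clique through overlapping groups of variables follows [13]. The verifier lower bound uses the approximation method of Razborov [14] and of Alon and Boppana [15], which has been extended to circuits with loops [16] and with real values [17]. The memory lower bound builds on the shift register example for the subset construction [18].

Section II fixes the notation, and Section III defines the cost measures. Section IV treats verification, and Section V treats memory. Section VI gives examples, and Section VII lists some open problems.

## II. Preliminaries

We recall the model of [1] for one failure type. Several types are handled one at a time.

*Definition 1:* A *system* consists of a fuzzy finite automaton $G=(Q,\Sigma,\delta,q_0)$ and two maps $o,f:\Sigma\to[0,1]$ with $o+f\le 1$. Here $Q$ is a finite set of nonzero fuzzy state vectors and $\Sigma$ is a finite set of matrices. The function $\delta$ is partial, and $\delta(q,a)$ equals the max-min product $q\odot a$ where it is defined.

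The number $o(a)$ is the observability of $a$, and $f(a)$ is its failure possibility. An event with $f(a)>0$ is a *failure event*, and we assume that there is at least one. For a string $s$, let $f(s)$ be the largest value of $f$ on its events, with $f(\epsilon)=0$. Let $L$ be the set of strings $s$ for which $\delta(q_0,s)$ is defined, and let $\Sigma_{mo}$ be the set of events of greatest observability. We use the two standing assumptions of [1] in the following form.

(*A1*) Every state has an outgoing transition.

(*A2*) Every cycle of $G$ contains an event of $\Sigma_{mo}$.

A system is given by its list of transitions and its degrees. We put $N=|Q|$, and let $M$ be the number of transitions plus $|\Sigma|$. By (A1), $N\le M$. Comparing two degrees takes unit time. We write $[n]=\{1,\dots,n\}$.

*Remark 1:* Every finite deterministic transition graph arises from a fuzzy automaton. Take unit vectors as states and 0-1 matrices as events. One extra isolated crisp state, with a different diagonal entry for each event, makes the matrices distinct. We therefore describe systems by their transition graphs.

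*Definition 2 [1]:* For a failure event $\sigma$, the projection $P_\sigma$ erases the events of
$$U_\sigma=\{a\in\Sigma\setminus\Sigma_{mo}: o(a)\le o(\sigma)\}.$$
Call $\omega\in L$ a *$\sigma$-explanation* of $s$ if
$$P_\sigma(\omega)=P_\sigma(s)\quad\text{and}\quad f(\omega)<f(\sigma).$$
The system is *$F$-diagnosable with respect to $\sigma$* if there is an $n$ such that $su\in L$ has no $\sigma$-explanation whenever $|u|\ge n$ and $s$ ends in an event $a$ with $f(a)\ge f(\sigma)$. It is *$F$-diagnosable* if this holds for every failure event $\sigma$.

## III. Approaches to Measuring the Cost of Diagnosis

*Definition 3:* The *diagram* of a system is
$$D=\{(o(\sigma),f(\sigma)):f(\sigma)>0\},\qquad k=|D|.$$
Write $p=(x_p,y_p)$ for a point of $D$, and put $p\preceq p'$ if $x_p\le x_{p'}$ and $y_p\le y_{p'}$. The *width* $w$ is the largest size of an antichain in this order.

Any finite nonempty set of points with $x\ge0$, $y>0$ and $x+y\le1$ is a diagram. Definition 2 depends on $\sigma$ only through its point $p$, so we also write $U_p$, $P_p$ and "$p$-explanation". If $p\preceq p'$, then $U_p\subseteq U_{p'}$, and every $p$-explanation is a $p'$-explanation.

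A *subsystem* is obtained by deleting transitions so that (A1) still holds.

*Definition 4:* A *graded verifier* for $G$ is a finite directed graph with an initial vertex and the following data.

- Each edge has a positive integer *grade* and a *guard*, which is any set of transitions of $G$.
- Each failure event $\sigma$ has a grade $j_\sigma$ and a set of edges *marked for $\sigma$*.

Given a subsystem $G'$, retain the edges of grade at most $j_\sigma$ whose guards lie in $G'$. The verifier *flags* $\sigma$ if these edges contain an infinite path that starts at the initial vertex and uses an edge marked for $\sigma$. We require, for every $G'$ and $\sigma$, that $\sigma$ be flagged exactly when $G'$ is not $F$-diagnosable with respect to $\sigma$.

Intuitively, a guard records the transitions that justify an edge. The vertices need not be pairs of states, and different events may share any part of the graph.

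*Remark 2:* The verifier of [5] looks for a reachable cycle of ambiguous vertices. Add a second copy of its ambiguous part, and join each ambiguous vertex to its copy by a marked edge. Doing this for each $\sigma$, under a common initial vertex, gives a graded verifier with a single grade.

*Definition 5:* The *alarm set* of $s\in L$ is the set of points $p\in D$ for which $s$ has no $p$-explanation. A *monitor* is a deterministic automaton over $\Sigma$, with an output at each state, that outputs the alarm set after reading any $s\in L$.

An explanation may be cut after its last unerased event. Hence $p$ is in the alarm set exactly when all labels in the current state of the corresponding diagnoser of [1] indicate failure. The diagnosers, run in parallel, thus form a monitor.

## IV. The Cost of Verifying Diagnosability

### A. Construction of the Verifiers

Let $p_1\prec\dots\prec p_l$ be a chain in $D$. Its *chain graph* has vertex set $Q\times Q$ and initial vertex $(q_0,q_0)$. For each event $a$, it has the following edges wherever the transitions are defined.

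| Edge | From $(q,q')$ to | Condition on $j$ |
|---|---|---|
| left | $(\delta(q,a),q')$ | $a\in U_{p_j}$ |
| right | $(q,\delta(q',a))$ | $a\in U_{p_j}$ and $f(a)<y_{p_j}$ |
| joint | $(\delta(q,a),\delta(q',a))$ | $f(a)<y_{p_j}$ |

The grade of an edge is the least $j$ satisfying its condition, and the edge is omitted if there is no such $j$. Its guard consists of the transitions used. The point $p_j$ has grade $j$, and the edges marked for it are the left edges with $f(a)\ge y_{p_j}$.

Joint edges are allowed on erased events too. This ensures that each condition, once true, stays true as $j$ grows.

### B. Some Properties of the Verifiers

*Property 1:* The chain graph flags $p_j$ if and only if the system is not $F$-diagnosable with respect to $p_j$.

*Proof:* The finite paths from $(q_0,q_0)$ with grades at most $j$ spell exactly the pairs $(s,\omega)$ in which $s\in L$ and $\omega$ is a $p_j$-explanation of $s$. To spell a given pair, use joint edges for the unerased events and left or right edges for the others. An event of $s$ with $f(a)\ge y_{p_j}$ can be spelled only by a marked edge.

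Suppose diagnosability fails. Then a trace $su$ as in Definition 2, with $|u|\ge N^2$, has an explanation. Its path has at least $N^2$ edges after a marked edge. So it repeats a vertex there, which gives the required infinite path.

Conversely, take an infinite path through a marked edge. It cannot end with right edges only, since these would give a cycle of erased events, contrary to (A2). Its first component is therefore infinite, and its prefixes violate Definition 2 for every $n$. ∎

The next property shows that an antichain lets the choice of test hold part of a clique, while the two traces hold the rest.

*Property 2:* Let $r\ge2$, $0\le d\le r$, $t=2r+d$ and $n\ge2$. Let $A$ be an antichain of $w\ge n^d$ points in a diagram $D$. There is a system $G$ with diagram $D$ and $M=O(n^{r+2}+k)$, with the constant depending only on $r$, in which some transitions are tagged by two-element subsets of $[n]$ so that the following holds.

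For a graph $H$ on $[n]$, let $G_H$ keep the untagged transitions and those tagged by edges of $H$. Then $G_H$ is a subsystem, and $H$ has a $t$-clique if and only if $G_H$ is not $F$-diagnosable with respect to some point of $A$.

*Proof:* List the points of $A$ as $(x_i,y_i)$, with $x_1<\dots<x_w$ and $y_1>\dots>y_w$. Take one event for each point of $D$, and let $\sigma_i$ be the event at $(x_i,y_i)$. The events at points outside $A$ will label no transition. Add an event $\sigma_{w+1}$ at $(0,0)$ and events $\eta_j$ at $(x_j,0)$ for $j\le n^d$. All further events have $o=1$ and $f=0$, and we call them *visible*.

Take $t$ variables in four disjoint groups, with
$$|X|=|Z|=d,\qquad |Y|=r,\qquad |W|=r-d.$$
Number the assignments $X\to[n]$ from $1$ to $n^d$. A *message* is an injective assignment of values in $[n]$ to one or two variables. Each message is a visible event. A transition labelled by a two-variable message is tagged by its two values.

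From $q_0$, the event $\sigma_1$ leads to a *left branch* and $\sigma_{w+1}$ leads to a *right branch*. Both branches follow the same script of six phases.

| Phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Left set | $\emptyset$ | $Y$ | $Y$ | $Z$ | $Z$ | $\emptyset$ |
| Right set | $X$ | $X\cup W$ | $Z\cup W$ | $Z$ | $X$ | $X$ |

A phase runs, in a fixed order, through the one- and two-element subsets of the union of its two sets. For each subset, a branch executes one message with that domain. A branch stores the value of each variable in its own set when that value is first announced, and it refuses messages that contradict stored values. On entering a phase, it forgets the variables outside its new set.

Phases 1 and 6 are each followed by a *gate*. There the right branch must execute $\eta_j\sigma_{j+1}$, where $j$ is the number of its stored assignment of $X$. The left branch executes $\sigma_{j+1}$ for an arbitrary $j\le n^d$.

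After the second gate, the event $\mathsf{end}$ leads to a sink with an $\mathsf{end}$ loop. Every state that waits for a message also has a transition $\mathsf{quit}_L$ or $\mathsf{quit}_R$, according to its branch, to a sink with a loop on that event. Thus (A1) and (A2) hold in every $G_H$.

A state of a branch consists of a script position and at most $r$ values. There are $O(n^2)$ messages, and the gates need $O(n^d)$ transitions. This gives the bound on $M$.

*Necessity:* Assign the vertices of a $t$-clique to the variables, and let $j$ be the number of the assignment of $X$. Both branches can announce these values, use $\sigma_{j+1}$ at both gates, and then repeat $\mathsf{end}$. The two traces differ only in their first events and in $\eta_j$, all of which $P_{\sigma_j}$ erases. The left trace begins with $\sigma_1$, and $f(\sigma_1)\ge y_j$. The right trace has failure possibility below $y_j$. Hence diagnosability with respect to $\sigma_j$ fails.

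*Sufficiency:* Suppose diagnosability fails with respect to $\sigma_i$, where $i\le w$. Take a trace $su$ as in Definition 2, with $u$ longer than the script, and an explanation $\omega$. Since $\omega$ cannot contain $\sigma_1$, it lies in the right branch.

At each state of the right branch, either there is only one transition or all transitions are visible. So a trace of this branch is determined, up to its last visible event, by its visible events. If $su$ lay in the right branch, then $s$ would be a prefix of $\omega$, which is impossible.

Hence $su$ lies in the left branch. It cannot contain $\mathsf{quit}_L$, because $\omega$ does not. So both traces complete the script, with the same messages.

Suppose $\omega$ executes $\eta_j\sigma_{j+1}$ at a gate. The event $\eta_j$ does not occur in $su$, so it is erased, and $j\le i$. Also $f(\sigma_{j+1})<y_i$, so $j\ge i$. Therefore $X$ has the same values in phases 1 and 6.

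Within a phase, each variable has only one value, because some branch stores it. The table shows that $X$ keeps its values through phases 1–2 and 5–6, that $Y$ and $W$ keep theirs through phases 2–3, and that $Z$ keeps its values through phases 3–5. So each variable has a single value throughout. Every pair of variables is announced in phase 2, 3 or 5, and hence the values form a $t$-clique of $H$. ∎

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called its *core*. We use the Erdős–Rado lemma [19]: any family of more than $i!(\rho-1)^i$ sets of size $i$ contains a sunflower with $\rho$ members.

*Property 3:* Fix $t\ge3$. Consider a directed graph with $E$ edges, equipped as in Definition 4, except that each guard is a set of two-element subsets of $[n]$. Suppose that, for every graph $H$ on $[n]$, it flags some event on input $H$ exactly when $H$ has a $t$-clique. Then
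$$E\ge n^t/(\ln n)^{O(1)},$$
with constants depending only on $t$.

*Proof:* Assume that $n$ is large and $E\le n^t$. We may also assume that there are at most $2E+1$ vertices and that all grades lie in $[E]$. Put
$$\gamma=(t-1)^{-(t-1)},\quad \rho=\lceil 4t\gamma^{-1}\ln n\rceil,\quad b=t!\,\rho^t,\quad h=(b+1)^t.$$
The proof has five steps.

(1) *Closed families.* Call a subset of $[n]$ *small* if it has fewer than $t$ elements. A family of small sets is *closed* if it contains all small supersets of its members, and the core of each of its sunflowers with $\rho$ members. Let $\mathrm{cl}(\mathcal F)$ be the least closed family containing $\mathcal F$. The minimal members of a closed family contain no such sunflower, so there are at most $b$ of them.

A strictly monotone sequence of closed families has at most $h$ terms. Indeed, let $\mathcal F\subsetneq\mathcal F'$ be closed, and let $i$ be the least size of a member of $\mathcal F'\setminus\mathcal F$. The two families have the same minimal members of size below $i$, and $\mathcal F'$ has strictly more of size $i$. So the vector counting minimal members by size increases lexicographically, and this vector has at most $h$ values.

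(2) *Random colourings.* Choose $\chi:[n]\to[t-1]$ uniformly. The graph $H_\chi$ joining differently coloured vertices has no $t$-clique. Say that a family *fits* $\chi$ if $\chi$ is injective on one of its members. Say that the closure of $\mathcal F$ *errs* if $\mathrm{cl}(\mathcal F)$ fits $\chi$ but $\mathcal F$ does not.

A given closure errs with probability at most $n^{-3t}$. To see this, build it by adding at most $n^t$ sets, one at a time. Adding a superset causes no error. Now consider adding a core, and fix colours that are injective on it. Each member of the sunflower is then injectively coloured with probability at least $\gamma$, independently of the others. So this step causes an error with probability at most $(1-\gamma)^\rho\le n^{-4t}$.

(3) *Two sweeps.* For an edge $e$, let $S_e$ be the union of the pairs in its guard. Let $\mathcal G_e$ be the closed family of small supersets of $S_e$. If $\mathcal G_e$ fits $\chi$, then the guard of $e$ lies in $H_\chi$.

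For the forward sweep, let $\mathcal A_v$ consist of all small sets at the initial vertex, and let it be empty elsewhere. Process $j=1,\dots,E$. While some edge $e=(v,v')$ of grade at most $j$ has $\mathcal A_v\cap\mathcal G_e\not\subseteq\mathcal A_{v'}$, replace $\mathcal A_{v'}$ by
$$\mathrm{cl}\big(\mathcal A_{v'}\cup(\mathcal A_v\cap\mathcal G_e)\big).$$
Let $\mathcal A_v^j$ be the value at the end of stage $j$.

For the backward sweep, let every $\mathcal B_v$ consist of all small sets. Process $j=E,\dots,1$. While some $\mathcal B_v$ differs from
$$\mathrm{cl}\Big(\bigcup_{e=(v,v')\text{ of grade}\le j}\mathcal G_e\cap\mathcal B_{v'}\Big),\tag{1}$$
replace it by this family. Expression (1) is monotone in $j$ and in the families $\mathcal B_{v'}$, so by induction every replacement shrinks $\mathcal B_v$. Let $\mathcal B_v^j$ be the value at the end of stage $j$.

By step (1), each $\mathcal A_v$ and each $\mathcal B_v$ takes at most $h$ values during its entire sweep.

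(4) *Behaviour on $H_\chi$.* Call $\chi$ *regular* if no closure errs in a forward replacement, and no closure (1) errs at the end of a stage. These are $O(n^{2t})$ closures, so $\chi$ is regular with probability greater than $1-\gamma$.

Let $\chi$ be regular, and retain the edges of grade at most $j$ whose guards lie in $H_\chi$. If $\mathcal A_v^j$ fits $\chi$, then $v$ is reachable, by induction on the replacements. If $\mathcal B_v^j$ fits $\chi$, then (1) gives a retained edge $(v,v')$ such that $\mathcal B_{v'}^j$ fits $\chi$. Repeating this gives an infinite path from $v$.

(5) *Behaviour on cliques.* Call a $t$-set $C$ *exceptional* if $C=S\cup S_e\cup S'$ for some edge $e=(v,v')$. Here $S$ is empty or a minimal member of some value of $\mathcal A_v$, and $S'$ is empty or a minimal member of some value of $\mathcal B_{v'}$. At most $E(hb+1)^2$ sets are exceptional.

Suppose some $t$-set $C$ is not exceptional, and let $H_C$ be the graph whose edges are the pairs in $C$. Say that a family *covers* $C$ if one of its members is a subset of $C$. Let $e=(v,v')$ be an edge whose guard lies in $H_C$. If a value of $\mathcal A_v$ or of $\mathcal B_{v'}$ covers $C$, then so does its intersection with $\mathcal G_e$. If values of both cover $C$, then so does the intersection of all three families. In each case, the relevant union $S\cup S_e\cup S'$ is a proper subset of $C$ and is therefore small.

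On input $H_C$, some event of grade $j$ is flagged, by an infinite path through a marked edge $e=(v,v')$. Induction along this path shows that $\mathcal A_v^j$ covers $C$. Induction on the backward replacements shows that, throughout the stages $E,\dots,j$, the family $\mathcal B$ at every vertex of the path covers $C$. Consequently
$$\mathcal A_v^j\cap\mathcal G_e\cap\mathcal B_{v'}^j$$
has a member. This small set is injectively coloured with probability at least $\gamma$, and hence by some regular $\chi$. By step (4), the same event is flagged on input $H_\chi$. This is a contradiction.

Thus every $t$-set is exceptional, and $E\ge\binom nt/(hb+1)^2$. ∎

### C. Upper and Lower Bounds for Verification

*Theorem 1:* Every system satisfying (A1) and (A2) has a graded verifier with $O(wNM)$ edges. The set of all failure events with respect to which it is $F$-diagnosable can be computed in time
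$$O(wNM+|\Sigma|\log|\Sigma|).$$

*Proof:* Sort $D$ lexicographically. Its antichains are then the subsequences with strictly decreasing $y$. The standard greedy algorithm for monotone subsequences [20] splits $D$ into $w$ chains in time $O(k\log k)$.

Each chain graph has at most $NM$ edges of each of the three kinds. Join a new initial vertex to the initial vertices of the $w$ chain graphs, by edges of grade 1 with empty guards. Property 1, applied to every subsystem, shows that the result is a graded verifier.

It remains to decide all tests of one chain $p_1\prec\dots\prec p_l$ in time $O(NM)$. The grades are found by merging the chain with the events, sorted once by $o$ and once by $f$. Let $V_j$ consist of the edges of grade at most $j$. Let $\mathrm{in}(v)$ be the least $j$ for which $v$ is reachable in $V_j$. Let $\mathrm{out}(v)$ be the least $j$ for which $V_j$ has an infinite path from $v$. Either value may be infinite.

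To find $\mathrm{in}$, insert the edges by increasing grade, and resume the search whenever a new edge leaves a reached vertex. Each edge is examined once on insertion and at most once more, when its tail is first reached.

To find $\mathrm{out}$, start from $V_l$ and repeatedly delete vertices of out-degree zero, together with their incoming edges. The surviving vertices are those with an infinite path. Then delete the edges of grade $l$ and continue, and so on downwards. With out-degree counters, the total time is linear.

An edge $e=(v,v')$ lies on an infinite path from the initial vertex in $V_j$ exactly when
$$\lambda(e):=\max\{\mathrm{in}(v),\ \mathrm{grade}(e),\ \mathrm{out}(v')\}\le j.$$
So $p_j$ is flagged exactly when some left edge with $\lambda(e)\le j$ carries an event $a$ with $f(a)\ge y_{p_j}$. Bucket the left edges by $\lambda$ and take running maxima of $f$. This decides all $l$ tests. ∎

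*Theorem 2:* For every $\varepsilon>0$ there are constants $C$ and $m_0$ with the following property. For every diagram $D$ and every integer $m\ge\max\{k,m_0\}$, some system with diagram $D$ and $N\le M\le Cm$ has no graded verifier with fewer than
$$w\,m^{2-\varepsilon}$$
edges. If $D$ is an antichain, the bound holds even for verifiers that are only required to flag some event exactly when the subsystem is not $F$-diagnosable.

*Proof:* Choose $r\ge2$ with $6/(r+2)<\varepsilon$. Put $n=\lfloor m^{1/(r+2)}\rfloor$, and let $d\le r$ be the largest integer with $n^d\le w$. If $d<r$, then $n^d>w/n$. If $d=r$, then $w\le m=O(n^{d+2})$. In both cases $t=2r+d$ satisfies
$$n^t=\Omega(wm^2/n^6).$$

Take the system of Property 2 for a largest antichain $A$. It has $M=O(m)$. In any graded verifier for it, replace each guard by the tags of its transitions, and consider only the events with points in $A$. If $A=D$, these are all the failure events. By Property 2, the result satisfies the hypothesis of Property 3. So it has at least $n^t/(\ln n)^{O(1)}$ edges, which exceeds $wm^{2-\varepsilon}$ for large $m$. All constants depend only on $r$. ∎

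The same construction gives a conditional bound outside the verifier model. The *combinatorial clique hypothesis* [21, 11] states that, for every fixed $t\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $t$-clique in time $O(n^{t-\varepsilon})$. Here "combinatorial" has its usual informal meaning, which excludes algebraic methods such as fast matrix multiplication.

*Corollary 1:* Under this hypothesis, no combinatorial algorithm decides $F$-diagnosability in time $O(w^{1-\varepsilon}M^2)$, for any $0<\varepsilon<1$.

*Proof:* Use Property 2 with $d=r\ge5/\varepsilon$, taking for $D$ an antichain of $n^r$ points. Building and testing $G_H$ would detect a $3r$-clique in time $O(n^{3r-1})$. ∎

## V. The Size of Monitors

### A. Construction of the Growth Rate

A point outside the alarm set still has an explanation. This restricts which events can have occurred, and so forces further inclusions between the sets of explanations. The next definition records these inclusions. An *upper set* of an ordered set is a subset that contains everything above each of its members.

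*Definition 6:* Let $R$ be an upper set of $(D,\preceq)$. A point $z\in D$ is *quiet* for $R$ if no $p\in R$ satisfies both $x_p<x_z$ and $y_p\le y_z$. For $p\in R$, put
$$\hat y(p)=\max\{y_z: z\in D,\ y_z<y_p,\ \text{and } (x_z\le x_p \text{ or } z \text{ is quiet})\},$$
where $\max\emptyset=0$. For $p,p'\in R$, put
$$p\le_R p'\iff x_p\le x_{p'}\ \text{ and }\ \hat y(p)<y_{p'}.$$
Let $c_R$ be the number of upper sets of $(R,\le_R)$, and let
$$c(D)=\max_R c_R.$$

Intuitively, $R$ is the set of tests that have not raised an alarm. Quiet events are those that can occur without forcing an alarm in $R$ by themselves. The number $\hat y(p)$ bounds the failure possibility of a $p$-explanation.

### B. Some Properties of the Growth Rate

*Property 4:* The relation $\le_R$ is a partial order on $R$ that contains $\preceq$. Moreover,
$$\max\{k+1,2^w\}\le c(D)\le(1+k/w)^w.$$

*Proof:* Since $\hat y(p)<y_p$, the relation contains $\preceq$. If $p\le_Rp'$, every point counted in $\hat y(p)$ is also counted in $\hat y(p')$. So $\hat y(p)\le\hat y(p')$, which gives transitivity. If $x_p=x_{p'}$ and $y_{p'}<y_p$, then $\hat y(p)\ge y_{p'}$, which gives antisymmetry.

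An upper set of $(R,\le_R)$ is also an upper set of $D$. It is therefore determined by the sizes of its intersections with $w$ chains partitioning $D$. The inequality of arithmetic and geometric means gives the upper bound.

Taking $R=D$ gives $c(D)\ge k+1$. Finally, let $R$ be the upper set generated by a largest antichain $A$. The points of $A$ are minimal in $R$, and hence quiet. If $p,p'\in A$ and $x_p<x_{p'}$, it follows that $\hat y(p)\ge y_{p'}$. So $A$ is also an antichain for $\le_R$, and $c_R\ge2^w$. ∎

For $s\in L$, let $Q_p(s)$ be the set of states reached by the $p$-explanations of $s$.

*Property 5:* The set $R=\{p:Q_p(s)\ne\emptyset\}$ is an upper set of $D$, and $p\le_Rp'$ implies $Q_p(s)\subseteq Q_{p'}(s)$.

*Proof:* The first assertion follows from the observation after Definition 3.

Every failure event of $s$ has a quiet point. Otherwise, for some $p\in R$, this event would be unerased by $P_p$ and have failure possibility at least $y_p$. Then $s$ would have no $p$-explanation.

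Now let $\omega$ be a $p$-explanation of $s$. Each failure event of $\omega$ either is erased by $P_p$, and so has observability at most $x_p$, or occurs in $s$, and so is quiet. Hence $f(\omega)\le\hat y(p)$. If $p\le_Rp'$, then $\omega$ is a $p'$-explanation as well. ∎

### C. The Exact Growth Rate

*Theorem 3:* Fix a diagram $D$.

1. Every system with diagram $D$ and $N$ states has a monitor with at most $2^k c(D)^N$ states.
2. For all large $N$, there is an $F$-diagnosable system with diagram $D$ and at most $N$ states, satisfying (A1) and (A2), whose monitors all have at least $c(D)^{N-O(\sqrt N)}$ states. Its number of events and the implied constant depend only on $D$.

*Proof: Upper bound.* The set $Q_p(sa)$ is determined by $Q_p(s)$ and $a$. It is unchanged if $a\in U_p$, and it is empty if $a\notin U_p$ and $f(a)\ge y_p$. In the remaining case it is obtained by applying $a$, followed by any string of events of $U_p$ with failure possibility below $y_p$.

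So the tuples $(Q_p(s))_{p\in D}$ form a monitor, whose output is the set of empty coordinates. By Property 5, a tuple is specified by a set $R$ and, for each state $q$, the upper set $\{p:q\in Q_p(s)\}$ of $(R,\le_R)$. There are at most $\sum_Rc_R^N\le2^kc(D)^N$ choices.

*Lower bound.* Choose $R$ with $c_R=c(D)$. Let $\mathcal T$ be the family of upper sets of $(R,\le_R)$, and put $I=R\cup\{*\}$. We build a shift register whose $\ell$ cells can hold arbitrary members of $\mathcal T$. The argument has four steps.

(1) *Events and initial strings.* Take an event $\sigma_z$ at each $z\in D$, and let $\varphi$ be one of these with the largest failure possibility. Add an event $\tau$ at $(0,0)$ and events $\eta_p$ at $(x_p,0)$ for $p\in R$. The remaining events have $o=1$ and $f=0$. They are $\mathsf{end}$, the events $\mathsf{read}_p$ for $p\in R$, and the *shift events* $\langle T,i\rangle$ for $T\in\mathcal T$ and $i\in I$.

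Let $\omega_*$ list the events $\sigma_z$ with $z$ quiet. It is nonempty, since a leftmost point of $D$ is quiet. For $p\in R$, let $u_p$ list the events $\sigma_z$ with $x_z\le x_p$ and $y_z<y_p$, and put
$$\omega_p=\eta_p\,P_p(\omega_*)\,u_p.$$
A quiet point with $x_z>x_p$ has $y_z<y_p$. Hence $f(\omega_p)=\hat y(p)$. Also, $P_{p'}(\omega_p)=P_{p'}(\omega_*)$ holds if $x_p\le x_{p'}$, and fails otherwise because $\eta_p$ is then unerased. Therefore, for $p,p'\in R$,
$$\big[P_{p'}(\omega_p)=P_{p'}(\omega_*)\text{ and }f(\omega_p)<y_{p'}\big]\iff p\le_Rp'.\tag{2}$$

(2) *The system.* By Bertrand's postulate, there are distinct primes $n_i>\sqrt{2\ell}$, for $i\in I$, all of size $O(\sqrt\ell)$. The transitions are as follows.

- For each $i\in I$, a separate path labelled $\omega_i$ leads from $q_0$ to a state $(i,0)$. These paths begin with different events.
- The states $(i,\nu)$, with $\nu$ taken modulo $n_i$, form *cycle $i$*. The event $\langle T,i'\rangle$ leads from $(i,\nu)$ to $(i,\nu+1)$, provided that $\nu+1\not\equiv0$ or $i'=i$.
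- For $p\in R$, the event $\tau$ leads from every state of cycle $p$ to a state $e_p$. From $e_p$, each $\langle T,i\rangle$ with $p\in T$ leads to cell 1.
- Every shift event leads from cell $j$ to cell $j+1$, for $j<\ell$. Every $\mathsf{read}_p$ leads from cell $\ell$ to a state $e$.
- For $p\in R$, the event $\sigma_p$ leads from every state of cycle $*$ to a state $e'_p$. From there, $\mathsf{read}_p$ leads to $e$.
- From $e$, the event $\varphi$ leads to a sink with an $\mathsf{end}$ loop.

This system has diagram $D$ and $\ell+O(\sqrt\ell)$ states, and it satisfies (A1) and (A2).

(3) *The system is $F$-diagnosable.* Suppose that $su\in L$ has a $\sigma$-explanation $\omega$, where $s$ ends in an event $a$ with $f(a)\ge f(\sigma)$ and $u$ is sufficiently long. If $su$ contains $\mathsf{end}$, then $\omega$ contains $\varphi$, which is impossible.

Otherwise $a$ lies on an initial path $\omega_i$, since every other failure transition is followed by $\mathsf{end}$ within three steps. Moreover, $su$ contains more than $\ell+\max_{i'}n_{i'}^2$ shift events, and $\omega$ contains the same ones. Let $\omega$ begin with $\omega_{i'}$. At most $\ell$ shift events of a trace occur after it leaves its cycle. So both traces execute shift event number $n_in_{i'}$ on their cycles, and the second entry of this event must equal both $i$ and $i'$. Thus $i=i'$ and $\omega$ contains $a$, a contradiction.

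(4) *Counting monitor states.* For $1\le\nu\le2\ell$, at most one prime $n_i$ divides $\nu$. Let $\kappa(\nu)$ be its index, or $*$ if there is none. Every cycle can execute any sequence of at most $2\ell$ shift events whose $\nu$th member has second entry $\kappa(\nu)$. For $(T_1,\dots,T_\ell)\in\mathcal T^\ell$, $j\in[\ell]$ and $p\in R$, put
$$s=\omega_*\langle T_1,\kappa(1)\rangle\cdots\langle T_\ell,\kappa(\ell)\rangle,$$
$$u=\langle\emptyset,\kappa(\ell+1)\rangle\cdots\langle\emptyset,\kappa(\ell+j-1)\rangle\,\sigma_p\,\mathsf{read}_p.$$
Then $su\in L$. We claim that $su$ has a $p$-explanation if and only if $p\in T_j$.

If $p\in T_j$, execute $\omega_p$, the first $j-1$ shift events, $\tau$, the remaining $\ell$ shift events, and $\mathsf{read}_p$. This trace is a $p$-explanation by (2), since $P_p$ erases $\tau$ and $\sigma_p$.

Conversely, a $p$-explanation contains $\mathsf{read}_p$ but not $\sigma_p$. So it begins with some $\omega_{p'}$, where $p'\in R$, and passes through all the cells. It has $\ell+j-1$ shift events, so it enters cell 1 on the $j$th of them. Hence $p'\in T_j$. Comparing the parts before the first shift event, (2) gives $p'\le_Rp$. Since $T_j$ is an upper set, $p\in T_j$. This proves the claim.

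Two different sequences in $\mathcal T^\ell$ differ in the membership of some $p$ in some $T_j$. The corresponding continuation $u$ is possible after both traces and gives different alarm sets. So every monitor has at least $c(D)^\ell$ states. Taking $\ell=N-O(\sqrt N)$ completes the proof. ∎

## VI. Examples

*Example 1.* Examples 3 and 4 of [1] use one automaton with the following degrees.

| | $\tau$ | $\beta$ | $\alpha$ | $\gamma$ |
|---|---|---|---|---|
| $o$ | 0.3 | 0.4 | 0.5 | 0.6 |
| $f_1$ | 0.4 | 0.2 | 0.1 | 0.3 |
| $f_2$ | 0.1 | 0.3 | 0.2 | 0.4 |

For either failure type, four independent state estimates would allow $16^N$ combinations.

(1) For $f_1$, the width is 3. When $R=D$, the quiet points are $\tau,\beta,\alpha$, and $\hat y(\tau)=0.2$. Hence $\tau\le_R\gamma$, although these two points are incomparable in $D$. The order $\le_R$ has three incomparable points below $\gamma$, so $c_R=9$. A smaller $R$ has at most 8 subsets. Thus $c(D)=9$, whereas $D$ itself has 10 upper sets. The refinement in Definition 6 is therefore needed already for these degrees.

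(2) For $f_2$, the chains $\tau\prec\alpha\prec\gamma$ and $\{\beta\}$ cover $D$, so two chain graphs decide all four tests. When $R=D$, only $\tau$ is quiet and $\le_R$ is the chain $\tau,\beta,\alpha,\gamma$, which gives $c_R=5$. The set $R=\{\alpha,\beta,\gamma\}$ also gives 5, and the other upper sets give less. Thus $c(D)=5$.

*Example 2.* The following two diagrams use the same observability degrees and the same failure degrees:
$$D_1=\Big\{\Big(\tfrac{i}{2k},\tfrac{i}{2k}\Big):i\in[k]\Big\},\qquad D_2=\Big\{\Big(\tfrac{i}{2k},\tfrac{k+1-i}{2k}\Big):i\in[k]\Big\}.$$

The diagram $D_1$ is a chain. After sorting, all $k$ tests take time $O(NM)$, which is the bound for one crisp test. A monitor needs only about $N\log_2(k+1)$ bits.

The diagram $D_2$ is an antichain. In the worst case, $k$ separate verifiers are optimal among graded verifiers up to a factor $M^\varepsilon$. For fixed $k$ and large $N$, a monitor may need about $kN$ bits.

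## VII. Concluding Remarks

We have studied how much the diagnosers of an FDES can share. The width of the diagram bounds the time needed for all diagnosability tests. It also determines the worst-case size of a graded verifier, up to an arbitrarily small power of the input size. The integer $c(D)$ is the exact exponential growth rate of the smallest monitor in the worst case.

Several questions remain open. Theorem 2 and Corollary 1 do not exclude faster algebraic algorithms. For diagrams that are not antichains, the single question of $F$-diagnosability may be cheaper than the full list of verdicts. Theorem 3 concerns monitors that reproduce each alarm at its exact time, and the best trade-off between memory and extra delay is unknown. We also do not know whether the term $O(\sqrt N)$ can be removed, or whether $c(D)$ can be computed in time polynomial in $k$.
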